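\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\STC}{\mathrm{STC}}

\title{Tariffs that make every equilibrium optimal in exchange water networks with control inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The enterprises of an Eco-Industrial Park (EIP) can save freshwater by reusing each other's wastewater. Existing Single-Leader-Multi-Follower designs collect their data, compute a network, and rely on the enterprises to select a favourable equilibrium. We show that, with control inputs and one contaminant, a tariff fixed without any knowledge of the park makes \emph{every} equilibrium attain the physical minimum of freshwater. Enterprises may own any number of processes and regeneration units. We also determine all the tariffs with this property: the discharge tax must be strictly concave in the concentration, and a sender must pay the receiver exactly the tax it avoids. Best responses reach the minimum at a geometric rate that does not depend on the number of enterprises. For the discontinuous processes of Aussel, Cao Van and Salas, every equilibrium is optimal up to an additive error independent of the size of the park, whereas network design alone can lose a factor proportional to that size. No such tariff exists with blind inputs or with a second contaminant.
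\end{abstract}

\textbf{Keywords} Eco-industrial park; generalized Nash equilibrium; price of anarchy; water networks

\textbf{Mathematics Subject Classification (2020)} 91A65; 91B03; 90C90

\section{Introduction}

Much of the water that leaves an industrial process is still clean enough for another one. Industrial symbiosis \cite{Chertow} seeks to exploit such opportunities between separate companies, and \emph{Eco-Industrial Parks} (EIPs) provide the proximity that this requires. The difficulty is that the companies remain independent. Each one minimizes its own costs and is reluctant to disclose how its processes work.

Two approaches to water networks have been followed. The first treats the park as a single plant; see \cite{Boix} for a survey. With one contaminant, the least possible freshwater consumption is then given by the pinch analysis of Wang and Smith \cite{WS}, and a planner can attain it with the nearest neighbours algorithm of Prakash and Shenoy \cite{PS}. Nothing ensures that the enterprises will follow the plan.

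The second approach is non-cooperative. In the Single-Leader-Multi-Follower (SLMF) model of Ramos et al.\ \cite{Ramos}, a designer minimizes freshwater consumption while the enterprises play a generalized Nash game. Salas et al.\ \cite{Blind} developed the \emph{blind-input} version, where an enterprise decides what it sends. Aussel, Cao Van and Salas \cite{ACS} introduced the \emph{control-input} version, where it decides what it receives, and treated the choice of the network by mixed-integer programming. They left open the case of regeneration units and of enterprises with several processes. Their designer needs all the process data, and its solution need not reach the physical minimum. The solution is also \emph{optimistic}: it is one equilibrium, and the others may be worse. The \emph{pessimistic} problem, which accounts for all equilibria, is $\Sigma_2^p$-complete for general linear SLMF games \cite{ASS}. Fees and subsidies have been studied as well \cite{Aviso,Chew,TanAviso}, but they are computed for one park from its data.

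In the present work we ask whether independent enterprises can be led to the physical minimum, at every equilibrium, by a designer who knows nothing about them. We let the designer choose the tariff instead of the network, and we solve the resulting problem completely. \emph{A tariff makes all equilibria of all parks optimal if and only if the tax on a tonne of discharged water is a strictly concave function of its concentration, and this same amount is paid by the sender to the receiver when the tonne is exchanged} (Theorems~\ref{thm:main} and~\ref{thm:iff}). This covers several processes per enterprise and regeneration units, and the common optimistic and pessimistic value is explicit. Strict concavity matters: a tax on volume and pollutant mass, which is affine, can lose a factor proportional to the number of enterprises.

These results use the exact contaminant balance of \cite{WS,Ramos,Blind}. For the discontinuous balance of \cite{ACS}, we prove that equilibria exist and are all optimal up to about twice the largest discontinuity of a single process (Theorem~\ref{thm:two}). There are parks with $n$ enterprises in which this gives a consumption below $3$, while with the prices of \cite{ACS} every network gives $n/2$. We further show that uncoordinated best responses reach the optimal consumption geometrically (Theorem~\ref{thm:dyn}), and that the tariff needs no subsidy and supports the relative-gain contract of \cite{Blind,ACS} (Corollary~\ref{cor:contract}).

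Several ideas come from earlier work. The lower bound of Lemma~\ref{lem:bound} is, for processes, the limiting composite curve of \cite{WS}. The behaviour that the tariff induces is the nearest neighbours rule of \cite{PS}. In martingale transport, the analogous object is the shadow of Beiglb\"ock and Juillet \cite{BJ}, described by a convex envelope in \cite{BHN}. The convergence of local moves to an envelope, in any order, parallels the divisible sandpile \cite{LP}. Existence of equilibria is the usual potential argument \cite{MS}, and rules that ignore the instance were studied for other network games in \cite{CRV}. To our knowledge, the optimality of all equilibria and the characterization of the tariffs are new. No proof below relies on an outside result.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} solves the designer's problem. Section~\ref{sec:ex} revisits the case study of \cite{ACS} and shows what fails with other tariffs, with a second contaminant, and with blind inputs. Section~\ref{sec:end} concludes.

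\section{Control-Input model with tariffs}\label{sec:model}

\subsection{Problem statement}

A \emph{park} is a finite set $J$ of \emph{units}, partitioned into the sets $J_i$ owned by the enterprises $i\in I$. There is one contaminant, and freshwater has concentration $0$. Unit $j$ delivers water at a given concentration $b_j>0$. An \emph{operation} $(z,F)$ consists of the freshwater intakes $z_j\ge0$ and the fluxes $F_{k,j}\ge0$ from $k$ to $j\ne k$. All connections are available. The throughput, inlet load, added load and discharge of unit $j$ are
\[
T_j=z_j+\sum_kF_{k,j},\qquad L_j=\sum_kb_kF_{k,j},\qquad A_j=b_jT_j-L_j,\qquad F_{j,0}=T_j-\sum_lF_{j,l},
\]
where the sums run over $J\setminus\{j\}$. An operation is \emph{feasible} if it satisfies the following constraints.
\begin{enumerate}
\item \emph{Availability.} $F_{j,0}\ge0$ for every unit $j$.
\item \emph{Processes.} A process $j$ has a load $M_j>0$ and a maximal inlet concentration $a_j\in[0,b_j)$. It requires $L_j+M_j=b_jT_j$ and $L_j\le a_jT_j$. Equivalently,
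\begin{equation}\label{eq:proc}
A_j=M_j,\qquad T_j\le d_j:=\frac{M_j}{b_j-a_j}.
\end{equation}
\item \emph{Regeneration units.} A regeneration unit $j$ treats at most $d_j>0$ tonnes and removes a load of at most $-M_j$, where $M_j<0$:
\begin{equation}\label{eq:reg}
M_j\le A_j\le0,\qquad T_j\le d_j .
\end{equation}
\end{enumerate}
In the notation of \cite{ACS}, $a_j=C_{j,\mathrm{in}}$ and $b_j=C_{j,\mathrm{out}}$. The feasible operations form a compact polytope. It contains the \emph{stand-alone} operation, in which regeneration units are idle and each process takes $s_j:=M_j/b_j$ of freshwater. A process with $a_j=0$ has no other option, and we call it a \emph{supplier} of $s_j$ tonnes at $b_j$.

We say that $j$ has an \emph{inlet at} $y$ if it receives a positive amount of water of concentration $y$; freshwater is an inlet at $0$. A concentration $x$ is \emph{discharged} if $F_{k,0}>0$ for some $k$ with $b_k=x$.

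\subsection{Enterprises' problem}

A \emph{tariff} consists of a number $c\ge0$ and three functions $\beta,p,q:(0,\infty)\to\mathbb R$ with $\beta\ge0$. No regularity is assumed. A tonne of freshwater costs $c$, and discharging a tonne at concentration $x$ costs $\beta(x)$. When such a tonne passes from one unit to another, the receiver pays $p(x)$ and the sender pays $q(x)$. Thus
\begin{equation}\label{eq:cost}
\Cost_i=\sum_{j\in J_i}\Big[c\,z_j+\sum_kp(b_k)F_{k,j}+q(b_j)\sum_lF_{j,l}+\beta(b_j)F_{j,0}\Big].
\end{equation}
The cost function of \cite{ACS} is the \emph{flat} case, where $\beta$ and $p=q=\gamma$ are constants.

Enterprise $i$ controls its inputs, that is, the variables $z_j$ and $F_{k,j}$ with $j\in J_i$. A \emph{best response} minimizes $\Cost_i$ in these variables, the others being fixed, subject to the operation being feasible. So an enterprise must keep serving those who draw from it, and it cannot draw water that another enterprise is using. An \emph{equilibrium} is a feasible operation in which every enterprise plays a best response.

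\subsection{Designer's problem}

The designer wants to minimize
\[
Z=\sum_jz_j=\sum_jF_{j,0}.
\]
We call a tariff \emph{efficient} if, in every park, an equilibrium exists and every equilibrium minimizes $Z$ over all feasible operations. No choice of network or contract can do better, even with full information.

We say that a tariff is \emph{pass-through} if $q=\beta$ and $p=-\beta$. The sender then hands the receiver the tax that it would have paid on discharge. For such a tariff, put $\tau(0)=0$ and $\tau(x)=c+\beta(x)$ for $x>0$. The bracket in \eqref{eq:cost} becomes
\begin{equation}\label{eq:V}
V_j=\tau(b_j)T_j-\sum_k\tau(b_k)F_{k,j}.
\end{equation}
In words, unit $j$ pays $\tau(b_j)-\tau(y)$ for each tonne that it receives at $y$. Each $\Cost_i$ now depends only on the variables of $i$. Consequently, every feasible minimizer of
\begin{equation}\label{eq:Phi}
\Phi:=\sum_i\Cost_i=\sum_j\tau(b_j)F_{j,0}
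\end{equation}
is an equilibrium. Since the constraints are shared, there may be other equilibria, and they may be very poor (Proposition~\ref{prop:chain}).

A \emph{concave tariff} is a pass-through tariff whose $\beta$ is strictly concave, for instance $\beta(x)=\varepsilon x/(1+x)$ with $\varepsilon>0$. Then $\tau$ is strictly concave and nonnegative on $[0,\infty)$, and therefore strictly increasing.

\section{Reduction to a concave envelope}\label{sec:main}

We describe an operation by the load that each unit adds below each concentration level. For $x\ge0$, let
\begin{equation}\label{eq:U}
u_j(x)=\min(b_j,x)\,T_j-\sum_k\min(b_k,x)F_{k,j},\qquad U(x)=\sum_ju_j(x)=\sum_j\min(b_j,x)F_{j,0}.
\end{equation}
We call $U$ the \emph{profile} of the operation. It is nonnegative, concave and piecewise affine. Its initial slope is $Z$, and its slope drops at $x>0$ by the amount discharged at $x$. We compare it with the following quantities, which depend only on the data:
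\begin{equation}\label{eq:m}
m_j(x)=\max\big\{M_j-d_j(b_j-x)^+,\ -d_j(x-b_j)^+\big\},\qquad m=\sum_jm_j,\qquad Z^*=\max_{k\in J}\frac{m(b_k)^+}{b_k}.
\end{equation}
For a process, $m_j$ vanishes up to $a_j$, is affine on $[a_j,b_j]$, and equals $M_j$ afterwards.

\subsection{Characterization of best responses}

\begin{lemma}[Lower bound lemma]\label{lem:bound}
Every feasible operation satisfies $u_j\ge m_j$ for all $j$, and $Z\ge Z^*$.
\end{lemma}

\begin{proof}
Bounding $\min(b_k,x)$ in \eqref{eq:U} by $b_k$, and then by $x$, gives
\begin{align}
u_j(x)&\ge A_j-(b_j-x)^+T_j, &&\text{with equality if $j$ has no inlet above $x$},\label{eq:low1}\\
u_j(x)&\ge-(x-b_j)^+T_j, &&\text{with equality if $j$ has no inlet below $x$}.\label{eq:low2}
\end{align}
Since $A_j\ge M_j$ and $T_j\le d_j$, we get $u_j\ge m_j$. Hence $Zx\ge U(x)\ge m(x)^+$ for all $x$.
\end{proof}

Running a process with an outlet concentration below $b_j$ would only increase $m_j$. So $Z^*$ remains a lower bound when the outlet concentrations of the processes are merely upper limits.

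The next lemma is the key step. If a unit misses its lower bound at a discharged concentration, it can lower its cost on its own.

\begin{lemma}[Exchange lemma]\label{lem:exch}
Consider a concave tariff and a feasible operation. If $x$ is discharged and $u_j(x)>m_j(x)$, then some change of the inputs of $j$ alone preserves feasibility and strictly decreases $V_j$.

In particular, if enterprise $i$ plays a best response, then $u_j(x)=m_j(x)$ for every $j\in J_i$ and every discharged $x$.
\end{lemma}

\begin{proof}
Fix $k$ with $b_k=x$ and $F_{k,0}>0$, and omit the index $j$. A tonne received at $y$ contributes $1$ to $T$, $b-y$ to $A$, and $\tau(b)-\tau(y)$ to $V$. We use three moves, with $t>0$ small.

\emph{Move 1.} Suppose that there are inlets at $y$ and $y'$ with $y<x<y'$, and write $x=\theta y+(1-\theta)y'$. Replace $\theta t$ tonnes at $y$ and $(1-\theta)t$ tonnes at $y'$ by $t$ tonnes from $k$. Then $T$ and $A$ are unchanged, and $V$ changes by
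\[
t\,[\theta\tau(y)+(1-\theta)\tau(y')-\tau(x)]<0 .
\]
If $k=j$, give up the same two amounts and take nothing. Since $x=b$, the effect on $A$ and $V$ is the same, while $T$ and $F_{j,0}>0$ decrease by $t$.

\emph{Move 2.} Suppose that $T<d$ and that there is an inlet at $y$ with $x=\theta y+(1-\theta)b$, where $y\neq b$ and $0<\theta<1$. Replace $\theta t$ tonnes at $y$ by $t$ tonnes from $k$. Then $A$ is unchanged, $T$ increases by $(1-\theta)t$, and $V$ changes by $t[\theta\tau(y)+(1-\theta)\tau(b)-\tau(x)]<0$.

\emph{Move 3.} Suppose that $j$ is a regeneration unit with $A>M$ and $x>b$. Take $t$ tonnes from $k$, either in place of $t$ tonnes of an inlet below $x$ or, if $T<d$, in addition to the present inlets. Then $A$ decreases slightly, and $V$ strictly decreases because $\tau$ is strictly increasing.

In Moves 2 and 3 we have $x\ne b$, so $k\ne j$. In each move, the only discharge that decreases is $F_{k,0}$. Hence all three preserve feasibility for small $t$. It remains to show that one of them applies. If Move 1 does not, there are two cases.

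\begin{itemize}
\item \textbf{Some inlet is at $y<x$, and none is above $x$.} By \eqref{eq:low1},
\[
A-(b-x)^+T=u_j(x)>m_j(x)\ge M-(b-x)^+d .
\]
For a process, $A=M$. So $x<b$ and $T<d$, and Move 2 applies. For a regeneration unit, $bT\le L<xT$ gives $x>b$. The display then reads $A>M$, and Move 3 applies.

\item \textbf{No inlet is below $x$.} By \eqref{eq:low2}, $-(x-b)^+T=u_j(x)>m_j(x)\ge-(x-b)^+d$. So $x>b$ and $T<d$. As $L\ge xT\ge bT$, we have $A\le0$, and $j$ is a regeneration unit. If $A>M$, Move 3 applies. If $A=M$, then $(b-x)T=u_j(x)>m_j(x)\ge M=bT-L$. Thus $L>xT$, some inlet is at $y>x$, and Move 2 applies.
\end{itemize}
The last assertion follows from Lemma~\ref{lem:bound}, since the moves leave $V_l$ unchanged for $l\ne j$.
\end{proof}

\begin{lemma}[Envelope lemma]\label{lem:env}
Let $U$ be the profile of a feasible operation, and let $f:[0,\infty)\to[0,\infty)$ be concave. If $U\le f$ at every discharged concentration, then $U\le f$ everywhere.
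\end{lemma}

\begin{proof}
The inequality also holds at $0$. Between two consecutive points of the set formed by $0$ and the discharged concentrations, $U$ is affine and $f$ is concave. After the last of these points, $U$ is constant, while $f$ is nondecreasing because it is concave and nonnegative.
\end{proof}

\subsection{Main results}

\begin{thm}\label{thm:main}
Under a concave tariff, every park has an equilibrium. For a feasible operation, the following are equivalent:
\begin{enumerate}
\item[(a)] it is an equilibrium;
\item[(b)] $U(x)=m(x)$ at every discharged concentration $x$;
\item[(c)] $U$ is the smallest nonnegative concave function $U^*$ on $[0,\infty)$ with $U^*\ge m$;
\item[(d)] it minimizes $\Phi$ over all feasible operations.
\end{enumerate}
Every equilibrium consumes exactly $Z^*$, which is the minimum of $Z$ over all feasible operations.
\end{thm}

\begin{proof}
We have seen that (d) implies (a), and a minimizer of $\Phi$ exists by compactness. Lemma~\ref{lem:exch} shows that (a) implies (b).

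Assume (b). By Lemma~\ref{lem:bound}, $U$ is a nonnegative concave majorant of $m$. Any other such majorant is at least $U$ at the discharged concentrations, hence everywhere by Lemma~\ref{lem:env}. This is (c).

The profile determines the amount discharged at each concentration, and so it determines $\Phi$. A minimizer of $\Phi$ satisfies (c) by the implications already proved. Hence every operation satisfying (c) is a minimizer.

Finally, consider an equilibrium. If $Z>0$ and $x$ is the smallest discharged concentration, then $Zx=U(x)=m(x)\le Z^*x$. So $Z\le Z^*$, which is also true if $Z=0$. Lemma~\ref{lem:bound} completes the proof.
\end{proof}

By (b), the set of equilibria depends neither on which concave tariff is used nor on who owns the units. By (d), no coalition can lower its total cost by a joint deviation. Moreover, $Z^*$ is a convex piecewise affine function of the capacities $(d_j,M_j)$ of the regeneration units. Sizing these units under a linear budget, against the worst equilibrium, is therefore a linear program.

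We now show that no other tariff works.

\begin{thm}\label{thm:iff}
A tariff is efficient if and only if $q=\beta$, $p=-\beta$, and $\beta$ is strictly concave.
\end{thm}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Conversely, consider an efficient tariff and put $p(0):=c$.

\emph{Step 1: a test park.} Let $0\le y<x<y'<b$. Take a process $j$ with $(a_j,b_j,d_j)=(x,b,1)$. Add suppliers of one tonne at $x$, at $y'$ and, if $y>0$, at $y$. Each unit is a separate enterprise. Only $j$ has a choice, and the supplies do not restrict it because $T_j\le1$. Write $\sigma_w$ for the amount that it takes at $w\in\{0,y,x,y'\}$. The equilibria are the solutions of
\begin{equation}\label{eq:LP}
\min_{\sigma\ge0}\ \sum_w\big(p(w)+\beta(b)\big)\sigma_w\quad\text{s.t.}\quad\sum_w(b-w)\sigma_w=b-x,\quad\sum_w\sigma_w\le1 .
\end{equation}
We claim that the only solution is to take one tonne at $x$.

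Let $\sigma$ be a solution. Since $j$ can operate without freshwater, efficiency gives $\sigma_0=0$. Suppose that $y>0$ and $t:=\sigma_y>0$. Modify the park by reducing the supplier at $y$ to $t$ tonnes, and by adding an enterprise with one process $l$, where $(a_l,b_l,d_l)=(y,x,t)$. Let $j$ play $\sigma$, and let $l$ play a best response to it. Since $b_l=x$, no new concentration is offered to $j$. Any deviation of $j$ therefore gives a feasible point of \eqref{eq:LP}, and its cost is the objective of \eqref{eq:LP} plus the constant $(q(b)-\beta(b))F_{j,l}$. So this operation is an equilibrium.

Process $l$ needs an inlet below $b_l=x$, and $j$ takes all the water at $y$. Hence $z_l>0$. But if $j$ runs on the supplier at $x$ and $l$ on the supplier at $y$, neither needs freshwater. This contradicts efficiency. Thus $\sigma$ has no inlet below $x$, and the constraints of \eqref{eq:LP} force $\sigma_x=1$, as claimed.

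\emph{Step 2: $p$ is strictly convex.} Write $x=\theta y+(1-\theta)y'$. The blend $\sigma_y=\theta$, $\sigma_{y'}=1-\theta$ is feasible in \eqref{eq:LP} and is not optimal. Therefore
\begin{equation}\label{eq:cvx}
p(x)<\theta p(y)+(1-\theta)p(y').
\end{equation}
So $p$ is strictly convex, and hence continuous on $(0,\infty)$.

\emph{Step 3: $p=-\beta$.} Stand-alone operation is not optimal in \eqref{eq:LP} either, so
\[
p(x)+\beta(b)<(c+\beta(b))(1-x/b)\qquad\text{for all }0<x<b.
\]
Letting $x\uparrow b$ gives $p(b)+\beta(b)\le0$.

Next consider the park formed by $j$ and one separately owned supplier at $w>b$. Process $j$ can accept a small positive amount from it, and each tonne accepted raises $z_j$ by $(w-b)/b$. By efficiency, accepting nothing is its only best response. Its cost is affine in the amount accepted, so
\[
p(w)+\beta(b)+(c+\beta(b))(w-b)/b>0 .
\]
Letting $w\downarrow b$ gives $p(b)+\beta(b)\ge0$. Thus $\beta=-p$, which is strictly concave.

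\emph{Step 4: $q=\beta$.} Put $r=q-\beta$. Take the test park with $y=0$, and give one supplier, say the one at $w$, to the owner of $j$. In \eqref{eq:LP}, this replaces $p(w)$ by $p(w)+r(w)$. Efficiency still gives $\sigma_0=0$, hence $\sigma_x=1$, and \eqref{eq:cvx} holds with the modified price. The choices $w=x$ and $w=y'$ give, respectively,
\[
p(x)+r(x)<\Big(1-\frac{x}{y'}\Big)c+\frac{x}{y'}\,p(y'),\qquad
p(x)<\Big(1-\frac{x}{y'}\Big)c+\frac{x}{y'}\big(p(y')+r(y')\big).
\]
Letting $y'\downarrow x$ in the first inequality and $x\uparrow y'$ in the second shows that $r\le0$ and $r\ge0$.
\end{proof}

\subsection{Approximate optimality for discontinuous processes}

The balance used in \cite{ACS} differs from \eqref{eq:proc}. There, a process is in one of two regimes:
\begin{itemize}
\item \emph{inactive}: $\sum_kF_{k,j}=0$ and $z_j=s_j$;
\item \emph{active}: $\sum_kF_{k,j}>0$, $T_j=d_j$ and $L_j\le a_jd_j$.
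\end{itemize}
In both, its outlet is counted at $b_j$. We call this a \emph{two-regime process}. On activation, its throughput jumps by $\Delta_j=d_j-s_j=a_jd_j/b_j$. The feasible set need no longer be closed or convex. The next theorem shows that the losses due to these jumps do not accumulate over the park.

\begin{thm}\label{thm:two}
Consider a park in which some or all processes are two-regime, and let $\Delta$ be the largest of their jumps. Take a concave tariff and a number $\lambda$ such that $\tau(x)\le\lambda\tau(x')$ for all $x,x'>0$, and $\lambda a_j<b_j$ for every two-regime process $j$. Then every feasible operation has $Z\ge Z^*$, an equilibrium exists, and every equilibrium satisfies
\[
Z\le Z^*+(1+\lambda)\Delta .
\]
\end{thm}

For $c>0$ and $\beta(x)=\varepsilon x/(1+x)$, one can take $\lambda=1+\varepsilon/c$. The hypotheses then hold for all small $\varepsilon$.

\begin{proof}
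Both regimes satisfy $A_j\ge M_j$ and $T_j\le d_j$, so Lemma~\ref{lem:bound} remains valid. So do the identities \eqref{eq:V} and \eqref{eq:Phi}.

\emph{Step 1: existence.} Allow each two-regime process the further option of taking $d_j$ tonnes of freshwater and nothing else. The enlarged feasible set is compact, so $\Phi$ has a minimizer on it. Suppose that some $j$ with $d_j>s_j$ uses the new option at this minimizer. If another unit discharges water, then $j$ lowers $\Phi$ by substituting a little of that water for freshwater. Otherwise $d_j\le Z=F_{j,0}$, so $j$ supplies nobody, and it lowers $\Phi$ by becoming inactive. Both cases contradict minimality. The minimizer is therefore feasible for the original constraints, and it is an equilibrium.

\emph{Step 2: little clean water is discharged.} Fix any equilibrium. Among the inactive two-regime processes with $a_h>0$, let $h$ have the largest outlet concentration, and put $y=b_h$. If there is none, put $y=0$. Let $W$ be the total discharge at concentrations strictly below $y$. We claim that $W\le\lambda\Delta$.

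Suppose not, so that $h$ exists and $W>\lambda\Delta_h$. Let $h$ become active by taking the same fraction of each of these discharges, completed to $d_h$ with freshwater. Choose the largest fraction in $(0,1]$ compatible with $L_h\le a_hd_h$ and $z_h\ge0$. This deviation is feasible, and it changes $V_h$ by
\begin{equation}\label{eq:act}
\tau(y)\Delta_h-\sum_k\tau(b_k)F_{k,h}.
\end{equation}
If $L_h=a_hd_h$, then \eqref{eq:act} is negative, because $a_hd_h=y\Delta_h$ and $\tau(b_k)>b_k\tau(y)/y$ for $b_k<y$. Otherwise, the amount of wastewater received is $W$ or $d_h=\Delta_hb_h/a_h$. Both exceed $\lambda\Delta_h$, and $\tau(b_k)\ge\tau(y)/\lambda$, so \eqref{eq:act} is again negative. This contradiction proves the claim.

\emph{Step 3: at most one unit misses its bound.} If $Z=W$, we are done. Otherwise, let $x$ be the smallest discharged concentration with $x\ge y$, and let $k$ be a unit discharging at $x$. We examine $u_j(x)$ for each kind of unit.
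\begin{itemize}
\item If $j$ obeys \eqref{eq:proc} or \eqref{eq:reg}, the proof of Lemma~\ref{lem:exch} applies unchanged, and $u_j(x)=m_j(x)$.
\item If $j$ is inactive, then $a_j=0$ or $b_j\le x$. In both cases $u_j(x)=s_j\min(b_j,x)=m_j(x)$.
\item Let $j\ne k$ be active. If it has no inlet below $x$, then \eqref{eq:low2} and $T_j=d_j$ give $u_j(x)\le m_j(x)$. If it has one, then it has no inlet above $x$, by Move 1. Also $L_j=a_jd_j$, since otherwise it would gain by replacing a little of that inlet with water from $k$. So $A_j=M_j$, and \eqref{eq:low1} gives $u_j(x)\le m_j(x)$.
\item If $k$ itself is active, then $u_k(x)\le b_kd_k=M_k+x\Delta_k=m_k(x)+x\Delta_k$.
\end{itemize}
Summing, we obtain $x(Z-W)\le U(x)\le m(x)+x\Delta\le x(Z^*+\Delta)$. Together with Step 2, this proves the theorem.
\end{proof}

The factor $1+\lambda$ cannot be replaced by a number below $2$. Fix a concave tariff with $\lambda<3$. Take three enterprises: a supplier of $2$ tonnes at $b_1=1$, and two-regime processes with $(a_2,b_2,d_2)=(K/3,K,3)$ and $(a_3,b_3,d_3)=(K^2/3,K^2,3)$. Let process 2 be inactive, with $F_{2,3}=2$ and $F_{1,3}=1$. Activation would raise the cost of process 2 by at least $\tau(K)-\tau(1)-\tau(K^2)/K$. Process 3 already uses its best active inputs, and becoming inactive would raise its cost by $2\tau(K)+\tau(1)-\tau(K^2)$. Both numbers are positive for large $K$, because $\tau$ is bounded and strictly increasing. This equilibrium has $Z=4$, whereas $\Delta=1$ and $Z^*=2+2/K+2/K^2$.

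\subsection{Implementation}

We return to the constraints \eqref{eq:proc} and \eqref{eq:reg}, and first show that the enterprises find the optimum by themselves. A \emph{round} is a finite sequence of best responses, in any order, in which each enterprise moves at least once. To move, an enterprise needs only its own data and fluxes, and the list of current discharges. Let $x_1<\dots<x_N$ be the distinct outlet concentrations, let $x_0=0$, and put
\[
H=\sum_{l=1}^N\frac{x_l+x_{l-1}}{x_l-x_{l-1}} .
\]

\begin{thm}\label{thm:dyn}
Under a concave tariff, a best response never increases $Z$. Starting from any feasible operation, with consumption $Z_0$, the consumption after $t$ rounds satisfies
\[
0\le Z_t-Z^*\le\frac{x_N}{x_1}\Big(1-\frac1H\Big)^tZ_0 .
\]
\end{thm}

\begin{proof}
Suppose that a best response of $i$ changes the profile from $U$ to $U'$. At each concentration discharged after the move, Lemmas~\ref{lem:bound} and~\ref{lem:exch} give $u_j'=m_j\le u_j$ for $j\in J_i$. The other $u_j$ are unchanged. By Lemma~\ref{lem:env}, $U'\le U$ everywhere. Since $Z=U(x_1)/x_1$, the first assertion follows.

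Let $f$ be a function on $\{x_0,\dots,x_N\}$ with $f(0)=0$. For $0<l<N$, let $Pf(x_l)$ be the value at $x_l$ of the affine interpolation of $f$ between $x_{l-1}$ and $x_{l+1}$. Put $Pf(0)=0$ and $Pf(x_N)=f(x_{N-1})$. The operator $P$ is linear and order preserving. Every profile satisfies $PU\le U$, with equality at each $x_l$ that is not discharged.

Let $U_t$ be the profile after $t$ rounds, and let $G_t=U_t-U^*\ge0$. We claim that $G_{t+1}\le PG_t$. Fix $l\ge1$.
\begin{itemize}
\item Suppose that $x_l$ is discharged after every move of round $t+1$. Lemma~\ref{lem:exch}, applied to the last move of each enterprise, gives $U_{t+1}(x_l)=m(x_l)\le U^*(x_l)$. So $G_{t+1}(x_l)=0$.
\item Otherwise, some profile $U$ reached during the round satisfies
\[
U_{t+1}(x_l)\le U(x_l)=PU(x_l)\le PU_t(x_l).
\]
Since $U^*\ge PU^*$, the claim follows.
\end{itemize}

Put $e_l=1/(x_l-x_{l-1})$ and $e_{N+1}=0$, and define $\varphi(x)=\sum_{l=1}^N(e_l+e_{l+1})\min(x,x_l)$. The slope of $\varphi$ drops by $e_l+e_{l+1}$ at $x_l$, which gives $P\varphi(x_l)=\varphi(x_l)-1$ for $1\le l\le N$. As $\varphi\le\varphi(x_N)=H$, we obtain $P\varphi\le(1-1/H)\varphi$. By concavity, $\varphi(x)\ge Hx/x_N$ on $[0,x_N]$. Hence $G_0(x)\le Z_0x\le Z_0x_N\varphi(x)/H$, and by induction
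\[
G_t\le Z_0x_N(1-1/H)^t\,\varphi/H\le Z_0x_N(1-1/H)^t
\]
at all the points $x_l$. We conclude with $Z_t-Z^*=G_t(x_1)/x_1$.
\end{proof}

In \cite{ACS}, the prices of freshwater, discharge and connections are imposed from outside, say $c_0$, $\beta_0$ and $\gamma$. The designer promises each participant a cost of at most $\alpha\,\STC_i$, where $\STC_i>0$ is its stand-alone cost. The tariff can be realized in that setting as a rule for sharing the bill. Consider a park without regeneration units. Its actual expense is
\[
R=(c_0+\beta_0)Z+2\gamma\sum_{k,j\in J}F_{k,j}.
\]
Assume $\gamma\ge0$ and $\kappa:=c_0+\beta_0-2\gamma>0$. Put $D=\sum_jd_j$ and $\STC=\sum_i\STC_i$.

\begin{cor}\label{cor:contract}
Let $\Phi$ correspond to the concave tariff $c=\kappa$, $\beta(x)=\varepsilon x/(1+x)$. Suppose that the designer pays $R$ and charges enterprise $i$ the share $\STC_i/\STC$ of $\Phi+2\gamma D$. Then the designer never runs a deficit, and equilibria exist. At every equilibrium, $Z=Z^*$ and every enterprise pays at most $\alpha\,\STC_i$, where
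\[
\alpha=\frac{(\kappa+\varepsilon)Z^*+2\gamma D}{\STC}.
\]
No scheme without deficit can guarantee to all enterprises a value of $\alpha$ below $(c_0+\beta_0)Z^*/\STC$.
\end{cor}

\begin{proof}
The total exchanged flux is $\sum_jT_j-Z\le D-Z$. Therefore
\[
R\le\kappa Z+2\gamma D\le\Phi+2\gamma D\le(\kappa+\varepsilon)Z+2\gamma D .
\]
By \eqref{eq:Phi}, the charge of $i$ is a positive multiple of $\Cost_i$ plus terms that $i$ does not control. So the equilibria are those of Theorem~\ref{thm:main}. The last assertion holds because $R\ge(c_0+\beta_0)Z^*$ for every feasible operation.
\end{proof}

Alternatively, pumping and regeneration costs can be left to the enterprises, even when they vary from one connection to another.

\begin{cor}\label{cor:robust}
Fix a concave tariff and a finite set of outlet concentrations. There is $\eta>0$, proportional to the scale of $\tau$, such that the following holds in every park with these concentrations. Add to each $\Cost_i$ any linear function of the $z_j$, $F_{k,j}$ and $F_{j,0}$ with coefficients in $[-\eta,\eta]$. Then equilibria exist, and all of them consume $Z^*$.
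\end{cor}

\begin{proof}
Each move of Lemma~\ref{lem:exch} changes at most three inputs and four discharges. The rates of these changes, and the strictly positive rate at which $V_j$ decreases, belong to a finite set determined by $\tau$ and the concentrations. For small $\eta$, all the moves thus remain profitable, and every equilibrium satisfies Theorem~\ref{thm:main}(b). For existence, write each cost as a linear function of $(z,F)$, keep the terms in the enterprise's own variables, and minimize their sum over the enterprises.
\end{proof}

\section{Case study and comparisons}\label{sec:ex}

\subsection{Results and discussion of the case study}

We apply the formulas to the park of 15 enterprises in \cite[Section 4.1]{ACS}, with the balance \eqref{eq:proc}. No solver is needed, since \eqref{eq:m} gives the following values.

\begin{center}
\small
\begin{tabular}{c|ccccccccc}
$x$ (ppm)&50&60&75&100&200&400&800&900&1000\\ \hline
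$m(x)/x$ (T/h)&208.27&260.07&298.54&\textbf{323.46}&254.93&205.66&181.55&163.93&148.20
\end{tabular}
\end{center}

Under a concave tariff, every equilibrium consumes $323.46$ T/h, against $490.44$ T/h for stand-alone operation. The best values reported in \cite{ACS} are $332.46$ T/h with control inputs and $340.13$ T/h with blind inputs. The value $323.46$ is also the physical minimum for two-regime processes: it is reached from the solution of \cite{ACS} by feeding enterprises 5 and 10 from the discharge of enterprise 1.

The prices are $(c_0,\beta_0,\gamma)=(0.13,0.22,0.01)$, and we have $D=732.125$ and $\STC=171.66$. With $\varepsilon=10^{-3}$, Corollary~\ref{cor:contract} gives $\alpha<0.71$. So all 15 enterprises save more than $29\%$ at every equilibrium. The solution displayed in \cite{ACS} is computed for a guarantee of $5\%$ and leaves three enterprises out.

\subsection{Sensitivity to the tariff and to a second contaminant}

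Other tariffs can miss the optimum by a large factor. Consider the \emph{chain} of $n$ single-process enterprises with
\[
(a_j,b_j,d_j)=(2^{j-1},2^j,1),\qquad j=1,\dots,n .
\]
Here $s_j=\Delta_j=1/2$ and $Z^*=1-2^{-n}$. Under a concave tariff, every equilibrium has $Z<1$. If the processes are two-regime and $\lambda<2$, every equilibrium has $Z<5/2$ by Theorem~\ref{thm:two}.

\begin{prop}\label{prop:chain}
(i) For two-regime processes and the flat prices $(c,\beta,\gamma)=(0.13,0.22,0.01)$ of \cite{ACS}, every equilibrium of the chain has $Z=n/2$, whatever set of connections the designer allows.

(ii) For processes obeying \eqref{eq:proc}, even $n$, and a pass-through tariff with affine $\beta$, the chain has an equilibrium with $Z>n/4$.
\end{prop}

\begin{proof}
(i) An active process that sends at most $1/2$ to the others can become inactive. It then saves
\[
\frac{c+\beta}{2}-(c-\gamma)\sum_kF_{k,j}\ \ge\ 0.175-0.12>0.
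\]
So at an equilibrium, every process in the active set $S$ sends more than $1/2$. Only active processes receive wastewater. If $S\ne\emptyset$, we get the contradiction
\[
\sum_{j\in S}\frac{b_j}{2}<\sum_{j\in S}L_j\le\sum_{j\in S}a_jd_j=\sum_{j\in S}\frac{b_j}{2}.
\]

(ii) If $\beta(x)=\beta_0+\beta_1x$, then $V_j=(c+\beta_0)z_j+\beta_1M_j$ with $c+\beta_0\ge0$. So minimizing
\[
z_j=s_j-\sum_k(1-b_k/b_j)F_{k,j}
\]
is a best response. Write $n=2r$, and let processes $1,\dots,r$ run on freshwater. For $1\le t\le r$, let process $r+t$ take the whole outlet of process $t$. It completes its balance with $2^{-r-1}$ tonnes of freshwater if $t=1$, and with $2^{-r}$ tonnes from process $r+t-1$ if $t\ge2$. This operation is feasible. Processes $r+2,\dots,n$ use no freshwater. The others cannot use less, because nothing is discharged below their outlet concentrations. This is an equilibrium with $Z>r/2$.
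\end{proof}

A second contaminant can rule out a connection, since one unit may release a substance that another does not tolerate. One such incompatibility already defeats every rule that does not know the inlet limits, linear or not. The proof is a monotonicity argument in the style of Maskin \cite{Maskin}.

\begin{prop}\label{prop:second}
Consider three single-process enterprises with data $(a_j,b_j,M_j)$ equal to $(0,1,1)$, $(1,2,1)$ and $(a,3,2)$, and impose $F_{2,3}=0$. Let their costs be arbitrary functions of $(z,F)$ that do not depend on $a$. If some equilibrium minimizes $Z$ when $a=0$, then some equilibrium fails to minimize $Z$ when $a=1$.
\end{prop}

\begin{proof}
For $a=0$, the only minimizer has $F_{1,2}=1$ and no other exchange, and it consumes $Z=5/3$. By hypothesis, it is an equilibrium. For $a=1$, the same operation is feasible, and enterprises 1 and 2 have the same deviations as before. Enterprise 3 still has none, because the outlet of enterprise 1 is exhausted. So the operation remains an equilibrium. However, the single exchange $F_{1,3}=1$ is now feasible and gives $Z=3/2$.
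\end{proof}

\subsection{Comparison between control inputs and blind inputs}

The advantage of control inputs was observed numerically in \cite{ACS}. For tariffs it can be proved. With blind inputs, each single-process enterprise chooses the fluxes that it sends, subject to feasibility of the operation. The freshwater intakes are then determined by \eqref{eq:proc}. The \emph{saving} of an operation is $\sum_js_j-Z$.

\begin{prop}\label{prop:blind}
With blind inputs, for every tariff and every $\varepsilon>0$, some park with at most three processes has an equilibrium whose saving is less than $\varepsilon$ times the largest feasible saving.
\end{prop}

\begin{proof}
Choose $w\in(1,2)$ with $2/w-1<\varepsilon$. Take a process $j$ with $(a_j,b_j,M_j)=(1,2,1)$ and a supplier $k$ of one tonne at $w$. A positive saving is feasible. Process $j$ cannot send water to a supplier, and the cost of $k$ is a constant plus $(q(w)-\beta(w))F_{k,j}$.

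If $q(w)\ge\beta(w)$, stand-alone operation is an equilibrium, and it saves nothing. Otherwise, add a supplier of one tonne at concentration $1$, and let $F_{k,j}=1/w$ be the only exchange. Then $T_j=d_j$, so neither supplier can send more, and $k$ does not want to send less. This equilibrium saves $1/w-1/2$, whereas running $j$ on the cleaner supplier saves $1/2$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:end}

With control inputs and one contaminant, the independence of the enterprises need not cost any water. The concave pass-through tariffs, and no others, make every equilibrium of every park attain the physical minimum. This holds with several processes per enterprise and with regeneration units, and the designer needs no data to choose the tariff. For the discontinuous processes of \cite{ACS}, the guarantee holds up to an additive term that does not grow with the park.

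Our objective is freshwater, as in \cite{ACS}. We do not minimize the cost of pipes or of regeneration, and we do not solve the problem in which the network is the designer's only instrument. The regeneration units have a prescribed outlet concentration; a fixed removal ratio or an additional minimal inlet concentration is not covered. Finally, Proposition~\ref{prop:second} shows that, with several contaminants or missing connections, the costs in this game must depend on the inlet limits. It would be interesting to know how little of that information is enough.

\end{document}
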